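# Spillway: On-device Budgeting with Optimal Overhead for Differentially-Private Ad Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Browsers that measure advertising under individual differential privacy keep one budget per time epoch. In Cookie Monster and its successors, an epoch pays for every report it could influence, even when another epoch receives the attribution. We show that this approach wastes a factor $\Omega(k)$ of the budget in the worst case, where $k$ is the number of epochs in the attribution window. We give an on-device algorithm, *Spillway*, that reduces the factor to $O(\log k)$ under the same pure privacy definition and the same aggregation service. We also prove that no deterministic on-device algorithm achieves $o(\log k)$, even for last-touch histograms with two bins.

## 1 Introduction

Private ad measurement asks a browser to link purchases to earlier ads while limiting what an advertiser learns about the user. Cookie Monster [1] put this task on a formal footing, and its accounting underlies the W3C Attribution draft [2, 3]. Its main theorem says that a privacy filter of capacity $\epsilon$ on each device-epoch gives individual $\epsilon$-differential privacy (IDP) for a restricted class of queries, and $2\epsilon$-IDP in general.

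The theorem applies when each epoch pays for its worst-case influence, taken over all contents of the other epochs. Later systems keep the budgets of different epochs independent in the same way [2, 4]. Yet most attribution rules use only one or a few impressions. This paper asks whether the same guarantee is possible when an epoch needs budget only for the conversions attributed to it.

We measure efficiency by *overhead*: the ratio between $\epsilon$ and the attributed value per epoch that an algorithm can report accurately. There are two versions, defined in §4.1. One tolerates a constant relative error, and the other requires every report to be exact.

Our first contribution is Spillway (§3), with a privacy theorem that extends the main theorem of [1] to budgets that interact across epochs (§4.3). Our second contribution is an accuracy theorem that bounds its overhead. Our third is a set of lower bounds (§4.4). For last-touch histograms the overheads are as follows.

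| | Constant relative error | Exact reports |
|---|---|---|
| Any per-epoch filter, as in [1, 2] | $\Omega(k)$ | $\Omega(k)$ |
| Spillway | $O(\log k)$ | $O(\log^2 k/\log\log k)$ |
| Any deterministic algorithm | $\Omega(\log k)$ | $\Omega(\log k/\log\log k)$ |

The upper bounds extend, with a factor $n$, to every rule that uses the $n$ highest-ranked impressions. The results are asymptotic. Our constants make the bounds competitive only when $k$ is in the thousands, and we report no experiments.

## 2 Review of On-device Budgeting

### 2.1 Example Scenario

Suppose epochs last one day. Lee sees a grocer's ad and places an order every day, and the grocer measures campaigns by last-touch attribution over $k$ days. Each day's ad is credited with one order. It remains a candidate for $k$ orders, however, and its epoch is charged for all of them.

### 2.2 Improvement Opportunity

The obvious remedy is to charge only the winning epoch. Both ways of doing so fail.

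**Exhausted epochs block.** If a winner with no budget yields an empty report, one epoch can suppress many conversions. Removing it releases them to all the other epochs at once. Delaney et al. [5] identified this effect for publishers.

**Exhausted epochs step aside.** Suppose $k$ epochs are relevant to $k$ conversions and each can afford one. The $i$-th newest epoch serves the $i$-th conversion. Removing the newest epoch shifts every assignment, so the privacy loss can be $\Omega(k)$ times the budget.

An efficient algorithm must therefore let exhausted epochs step aside while damping the resulting cascade.

## 3 Spillway Overview

### 3.1 Architecture

Spillway keeps per-epoch filters and adds a *ledger*, which can restore impressions that the filters dropped. The ledger gives each epoch a *level* in $[0,1]$. The level is a strictly concave function of what the epoch has paid so far.

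A request's cost is spread over a unit interval of *tickets*. Under last-touch attribution, ticket $\theta$ is paid by the most recent impression whose epoch has level below $\theta$. An impression is fully restored if it pays at least three quarters of the tickets. It is not restored if it pays at most half, and it is restored fractionally in between.

Raising all levels by the same amount merely translates the tickets. Combined with concavity, this symmetry forces a cascade to spread out whenever it changes a report. It can spread over only $O(k)$ epochs, which yields the logarithm.

### 3.2 Execution Example

Take three impressions, newest first, at levels $(0.2,\,0.05,\,0)$. They pay shares $(0.8,\,0.15,\,0.05)$, so the true winner is restored. At levels $(0.9,\,0.1,\,0.3)$ the shares are $(0.1,\,0.8,\,0)$. The newest epoch is now nearly exhausted, and the ledger restores the second impression instead.

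## 4 Formal Modeling and Analysis

### 4.1 Formal System Model

We use the data model and privacy definition of [1]. Write $(u)_+=\max(u,0)$.

**Records.** A record $x=(d,e,F)$ is the finite set $F$ of events on device $d$ in epoch $e\in\mathbb Z$. Events are tagged with their epoch. A set $P$ of events is *public*: the querier sees those that occur, under random identifiers. Two databases are *neighbors at $x$* if one contains $x$, the other contains $(d,e,F\cap P)$, and they agree otherwise.

**Queries.** A *request* to a device specifies a window $E$ of epochs, an attribution function $A$ from the events in that window to $\mathbb R^m$, and a noise scale $b>0$. The device computes a report $\rho$ from its data and the requests so far. The report is *exact* if it equals $A$ on the true data. A *query* sums reports of a common scale $b$ and adds independent $\mathrm{Lap}(b)$ noise to each coordinate. Each report is used at most once. The querier makes finitely many queries, and may choose requests, queries and future records adaptively.

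**Privacy.** A system is *$\epsilon$-IDP for $x$* if the probability of any set of querier views changes by a factor at most $\exp(\epsilon)$ between neighbors at $x$.

**$n$-touch requests.** Fix integers $k,n\ge1$. An *$n$-touch request* also specifies a set of relevant events, a strict total order on them, and a cap $a>0$, such that:

- its window lies within $k$ consecutive epochs;
- $\|A\|_1\le a$ on every input;
- $A$ depends only on the $n$ highest relevant events present, or on all of them if there are fewer.

The order may vary between requests. This class includes last-touch, first-touch, priority-based and last-$n$-touch attribution.

The request's *weight* is $v=a/b$. Its *list* consists of the relevant non-public events in the device's window, highest first. Its *winners* are the first $n$ entries, or the whole list if it is shorter. Any subset of the data that contains the public events and the winners gives the exact value of $A$.

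**Credit.** Fix a device and a sequence of requests. The *credit* $c_e$ of epoch $e$ is the sum, over $n$-touch requests, of the weight times the number of winners in $e$. The *total credit* and the *excess over $B$* are
$$V=\sum_e c_e,\qquad X_B=\sum_e(c_e-B)_+ .$$

**Overhead.** Let $\mathrm{Err}$ be the sum of $\|\rho-A(\text{true data})\|_1/b$ over $n$-touch requests. An algorithm is *$B$-accurate* if
$$\mathrm{Err}\le V/4+8X_B$$
for all data and request sequences. It is *$B$-exact* if $\mathrm{Err}=0$ whenever $X_B=0$. In either case, if it is $\epsilon$-IDP for all records, its overhead is $\epsilon/B$. Theorems 2 and 3 show that the particular constants $1/4$ and $8$ are not essential.

### 4.2 Algorithm

Each device has a filter budget $\epsilon_1\ge0$ and a ledger budget $\epsilon_2\ge0$. Put
$$K=\frac{\epsilon_2}{240\,n\ln(2k)} .$$

**Ledgers.** For $i\in\mathbb Z$, ledger $i$ holds a *load* $\ell_e\in[0,K]$, initially zero, for each of the $2k$ epochs $ik\le e<(i+2)k$. Every epoch belongs to two ledgers. The *level* of an epoch in a ledger is
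$$q_e=\log_2(1+\ell_e/K),$$
and an event has the level of its epoch.

**Shares.** Given a list, the *owners* of ticket $\theta\in(0,1)$ are the first $n$ entries with level below $\theta$, or all such entries if there are fewer. The *share* $y_f$ of entry $f$ is the measure of the tickets it owns. Let $m_f$ be the $n$-th smallest level among the entries ahead of $f$, with $m_f=1$ if fewer than $n$ are ahead. Then $f$ owns $\theta$ exactly when $q_f<\theta\le m_f$. Hence
$$y_f=(m_f-q_f)_+,\qquad \sum_f y_f\le n .$$

A request is processed in three steps.

**Step 1: Filter.** For each record $(d,e,F)$ in the window, compute, from that record and the request alone, a bound
$$\Gamma\ \ge\ \sup\big\|A(\dots,F,\dots)-A(\dots,F\cap P,\dots)\big\|_1 ,$$
where the supremum is over the contents of the other epochs. If adding $\Gamma/b$ keeps the epoch's total filter charge at most $\epsilon_1$, charge it and *admit* the epoch. Otherwise replace $F$ by $F\cap P$. Call the resulting data $\tilde F$. If the request is not $n$-touch, or if $\epsilon_2=0$, return $A(\tilde F)$.

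**Step 2: Pay.** Select ledger $\lfloor\min E/k\rfloor$, which contains the whole window. Using the list from the *unfiltered* data, run for time $v$ the system
$$\dot\ell_e=\sum_{f\text{ in epoch }e}y_f .\tag{1}$$
The right side is Lipschitz and nonnegative, and it vanishes at $\ell_e=K$. So there is a unique solution, and it stays in $[0,K]$.

**Step 3: Restore.** Let $R_{t,\tau}=\{f:y_f(t)>\tau\}$. Return the average of $A(\tilde F\cup R_{t,\tau})$ over $t$ uniform in the time interval of Step 2 and $\tau$ uniform in $(1/2,3/4)$.

The report is an average, so the device is deterministic. As is usual for the Laplace mechanism, we work with exact real numbers.

### 4.3 IDP and Accuracy Guarantees

Proofs are in Appendices A and B.

**Theorem 1 (Individual DP guarantee).** *Fix $P$. For arbitrary attribution functions, Spillway is $(\epsilon_1+\epsilon_2)$-IDP for every record on a device with budgets $\epsilon_1,\epsilon_2$.*

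The restricted case of [1, Thm. 1] assumes $A(\dots,F\cap P,\dots)=A(\dots,\emptyset,\dots)$. Under that assumption Step 1 is their algorithm, so $\epsilon_2=0$ recovers their statement. Their factor 2 for general queries disappears because Step 1 measures charges against $F\cap P$ instead of $\emptyset$. That change is elementary, and it can alter the charges. The substance of Theorem 1 is the privacy of Steps 2 and 3, which make the following guarantee possible.

**Theorem 2 (Accuracy guarantee).** *Let $\epsilon_2>0$. For any integer $j\ge1$, put*
$$B=\frac{\epsilon_2}{1440\,(j+1)\,n\ln(2k)} .$$
*The following hold for all data and request sequences.*

1. *The $n$-touch requests with inexact reports have total weight at most $(4j+4)^{-j}V+4X_B$.*
2. *If $X_B=0$ and $(4j+4)^j\ge2k$, every $n$-touch report is exact.*
3. *An $n$-touch report is exact whenever Step 1 admits the epochs of all its winners.*

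The algorithm does not depend on $j$. An inexact report adds at most twice its weight to $\mathrm{Err}$. So if $\epsilon_2$ is any fixed fraction of $\epsilon=\epsilon_1+\epsilon_2$, the choice $j=1$ gives $B$-accuracy with overhead $O(n\log k)$. The choice $j=O(\log k/\log\log k)$ gives $B$-exactness with overhead $O(n\log^2k/\log\log k)$. By part 3, the ledger never spoils a report whose winners pass the filters.

### 4.4 Optimality

A *per-epoch filter* decides whether to admit an epoch from that epoch's record and the requests so far, and evaluates $A$ on the admitted data. The next theorem is proved in Appendix C.

**Theorem 3 (Lower bounds).** *Let $n=1$, and fix $0\le\eta<1$ and $\kappa\ge0$. Consider a deterministic device algorithm for last-touch histograms that is $\epsilon$-IDP for every record. As $k\to\infty$:*

1. *If $\mathrm{Err}\le\eta V+\kappa X_B$ always holds, then $\epsilon/B=\Omega_{\eta,\kappa}(\log k)$.*
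2. *If the algorithm is $B$-exact, then $\epsilon/B=\Omega(\log k/\log\log k)$.*
3. *If it is a per-epoch filter with $\mathrm{Err}\le\eta V$ whenever $X_B=0$, then $\epsilon/B\ge(1-\eta)^2k/4$.*

*Parts 1 and 2 need only two bins.*

Thus the optimal overhead of deterministic $B$-accurate last-touch budgeting is $\Theta(\log k)$. The second bin is necessary for this conclusion.

**Proposition 4 (One bin).** *Let $n=1$, and suppose every attribution function equals $a$ if the list is nonempty and $0$ otherwise. Then there is a deterministic $\epsilon$-IDP algorithm with $\mathrm{Err}\le X_\epsilon$, for every $k$.*

## 5 Related Work

**Private ads measurement.** Our model and Step 1 come from Cookie Monster [1], which builds on individual accounting [7, 8]. Big Bird [2] shows that guarantees should be enforced jointly across queriers, and protects the shared per-epoch budgets from depletion. Our querier can stand for all queriers together, but we do not address depletion attacks. Liu et al. [4] combine individual filters with target charging, and deliberately make a record's charges independent of the other records.

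The closest earlier study of our question is by Delaney et al. [5]. They observe that capping before attribution can exhaust a privacy unit on conversions credited elsewhere. They also classify when capping after attribution has bounded sensitivity. Ghazi et al. [6] analyze Google's reporting API, which budgets attribution summaries per impression.

**Stable preprocessing.** Exactness on well-behaved inputs together with low sensitivity on all inputs is the Lipschitz-extension approach of [9, 10]. Jain, Smith and Wagaman [11] develop online graph projections, and use a private test to obtain approximate DP. Cohen et al. [12] stop cascades in repeated slicing by randomizing slice sizes, also under approximate DP.

**Proof techniques.** The potential in Appendix A adapts tools from scalar conservation laws. These are Kruzhkov's entropies [13], the relation between monotonicity and contraction [14], and the use of a scaling symmetry to obtain regularity [15]. Appendix B uses a layering argument of the kind found in online load balancing [16]. Proposition 4 applies the familiar monotonicity of greedy matching [17].

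## 6 Conclusion

Charging epochs independently costs a factor linear in the attribution window. Letting their budgets interact reduces this to a logarithm, which is optimal for deterministic devices at constant relative error. For exact reports, a factor $\log k$ remains between our bounds. Better constants and the power of randomized devices are also open.

## A Proof of the Privacy Guarantee (Theorem 1)

We first compare shares at one instant, then compare two runs of a ledger, and finally compare the querier's views.

### A.1 Shifting Tickets

**Lemma 5 (Shift inequality).** *Fix a list, two level vectors $q,q'$ with shares $y,y'$, and $s\in[0,1]$. Define*
$$S=\{f:q'_f>q_f+s\},\qquad G=\sum_{f\in S}(y_f-y'_f).$$
*Then $G\ge0$. If moreover $q'\ge q$, every entry $f\notin S$ satisfies*
$$-s\le y'_f-y_f\le s+G .$$

*Proof.* Let $N(\theta)$ and $N'(\theta)$ count the owners of $\theta$ that lie in $S$, under $q$ and $q'$ respectively. For $\theta\in(s,1)$, put
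$$T=\{f:q_f<\theta-s\},\qquad T'=\{f:q'_f<\theta\}.$$
By the definition of $S$, we have $T'\cap S\subseteq T$ and $T\setminus S\subseteq T'$. So $T$ arises from $T'$ by inserting entries of $S$ and deleting entries outside $S$. Neither operation lowers the number of $S$-entries among the first $n$. Therefore $N(\theta-s)\ge N'(\theta)$. Since $N'(\theta)=0$ for $\theta\le s$,
$$G=\int_0^1N-\int_s^1N'\ \ge\ \int_s^1\big(N(\theta-s)-N'(\theta)\big)\,d\theta\ \ge\ 0 .\tag{2}$$

Now assume $q'\ge q$ and $f\notin S$. The lower bound follows from $m'_f\ge m_f$ and $q'_f\le q_f+s$.

For the upper bound, consider a ticket $\theta>m_f+s$ that $f$ owns under $q'$. Under $q$, ticket $\theta-s$ has $n$ owners, all ahead of $f$. Those outside $S$ belong to $T'$ and precede $f$, so they own $\theta$ under $q'$. Counting $f$ as well, $\theta$ has at least $n-N(\theta-s)+1$ owners outside $S$ under $q'$. Hence $N(\theta-s)-N'(\theta)\ge1$.

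By (2), such tickets have measure at most $G$. All other tickets that $f$ owns under $q'$ lie in $(q_f,m_f+s]$, which has measure at most $y_f+s$. ∎

### A.2 Stability of a Ledger

**Lemma 6 (Cascade bound).** *Run one ledger twice on the same lists and weights. Start the first run with all loads zero. Start the second with $\ell'_e=K$ for one epoch $e$ and all other loads zero. Concatenate the requests' time intervals, and let*
$$\delta(t)=\Pr_\tau[R_{t,\tau}\ne R'_{t,\tau}].$$
*Then $\int\delta(t)\,dt\le60\,nK\ln(2k)$.*

*Proof.* Write $z_u=K+\ell_u=K2^{q_u}$, and define $z'_u$ likewise. For $s\in[0,1]$, let
$$\Phi_s=\sum_u\big(z'_u-2^sz_u\big)_+ .$$
The term for epoch $u$ is positive exactly when $q'_u>q_u+s$. At each time, take $S$ and $G$ from Lemma 5, and put $Y=\sum_{f\in S}y_f$. The function $\Phi_s$ is Lipschitz in time, and (1) gives, almost everywhere,
$$\dot\Phi_s=\sum_{f\in S}\big(y'_f-2^sy_f\big)=-G-(2^s-1)Y\le0 .\tag{3}$$

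This computation uses only the first claim of Lemma 5. Applying it with $s=0$ and the runs exchanged shows that $\sum_u(z_u-z'_u)_+$ stays zero. So $q'\ge q$ at all times, and the second claim of Lemma 5 applies too.

Fix $s\in(0,1]$. Call a time *quiet* if
$$G+(2^s-1)Y\le(2^s-1)/2 .$$
We have $\Phi_s(0)\le K$ and $\Phi_s\ge0$. By (3), the times that are not quiet have measure at most $2K/(2^s-1)\le3K/s$.

At a quiet time, $Y\le1/2$ and $G\le s/2$. Also $\sum_{f\in S}y'_f\le Y$, so neither run restores an entry of $S$. For $f\notin S$, Lemma 5 and the density $4$ of $\tau$ give two bounds:

- $f\in R\setminus R'$ with probability at most $4s$, and only if $y_f>1/2$;
- $f\in R'\setminus R$ with probability at most $6s$, and only if $y'_f>1/2$.

Fewer than $2n$ entries have share above $1/2$ in each run. Thus $\delta\le20ns$ at quiet times. Taking $s=\sigma/(20n)$, we obtain
$$\big|\{t:\delta(t)>\sigma\}\big|\le\frac{60\,nK}{\sigma}\qquad(0<\sigma\le1).$$

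If $\delta(t)>0$, the total load grows at rate above $1/2$ in at least one run. Each run has total load at most $2kK$, so $|\{t:\delta(t)>0\}|\le8kK$. We use this bound for $\sigma\le1/k$ and the previous one for $\sigma>1/k$:
$$\int\delta\,dt=\int_0^1\big|\{\delta>\sigma\}\big|\,d\sigma\le8K+60\,nK\ln k\le60\,nK\ln(2k).\qquad∎$$

### A.3 The Querier's View

*Proof of Theorem 1.* Let $D$ contain $x=(d,e,F)$, and let $D'$ contain $(d,e,F\cap P)$ instead. First fix the other records and the request sequence. Only reports from $d$ can differ. The filters of epochs other than $e$ behave identically in the two executions. In $D'$, epoch $e$ contributes $F\cap P$ whether or not it is admitted.

The lists in $D'$ are those of $D$ with the entries of $e$ deleted. An entry at level $1$ owns no ticket. Deleting these entries therefore gives the same restored sets as keeping them and starting with $\ell'_e=K$. So Lemma 6 applies to the two ledgers that contain $e$. All other ledgers run identically.

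Consider an $n$-touch request $r$ with time interval $I_r$, and use the same $(t,\tau)$ in both executions. Let $g_r$ be the filter charge that $e$ actually pays for $r$ in $D$.

- If $R_{t,\tau}=R'_{t,\tau}$, no event of $e$ is restored. The inputs to $A$ are then equal if $e$ was not admitted in $D$. Otherwise they differ only by $F$ versus $F\cap P$. In both cases the values differ by at most $b_rg_r$.
- If $R_{t,\tau}\ne R'_{t,\tau}$, the values differ by at most $2a_r$. This case has probability $v_r^{-1}\int_{I_r}\delta$.

Since $v_r=a_r/b_r$,
$$\frac{\|\rho_r-\rho'_r\|_1}{b_r}\le g_r+2\int_{I_r}\delta .$$
For requests that end at Step 1, the bound $g_r$ alone holds. Summing over all requests gives
$$\sum_r\frac{\|\rho_r-\rho'_r\|_1}{b_r}\le\epsilon_1+2\cdot2\cdot60\,nK\ln(2k)=\epsilon_1+\epsilon_2 .\tag{4}$$

Now let the querier be adaptive. Condition on its coins and on the randomness of the identifiers. These have the same law in both executions, which also share their public events. A sequence of noisy answers then determines the same requests, queries and other records in both.

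The density of that sequence is a product of Laplace densities centered at the sums of reports. Each report is used at most once. By the triangle inequality, the absolute log-ratio of the two densities is at most the left side of (4). Integrating over the answers and the conditioned randomness proves the theorem. ∎

## B Proof of the Accuracy Guarantee (Theorem 2)

*Proof.* For part 3, every input $\tilde F\cup R_{t,\tau}$ is a subset of the true data that contains the public events and the winners. So every term of the average is exact.

For parts 1 and 2 it suffices to treat one ledger, counting credit only from its own requests. Indeed, $V$ adds across ledgers, and the ledgers' excesses sum to at most $X_B$.

Note that $K=6(j+1)B$. Put $\beta=1/(4j+4)$, so that $B/(K\ln2)\le\beta\le1/8$. Let $\ell_e,q_e$ denote final values, and define
$$M(h)=\sum_e(\ell_e-h)_+ .$$
The shares of a list sum to at most its number of winners, so $M(0)\le V$. We claim that for $0\le h\le K$,
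$$M(h+B)\le\beta M(h)+2X_B .\tag{5}$$

Let $\vartheta=\log_2(1+h/K)$. The quantity $(\ell_e-h)_+$ is the load that $e$ gains while its level exceeds $\vartheta$. Its winning entries contribute at most $c_e\le B+(c_e-B)_+$ to this gain. Therefore
$$M(h+B)\le X_B+\Lambda,$$
where $\Lambda$ is the total paid by non-winning entries while their level exceeds $\vartheta$.

Such entries own only tickets $\theta>\vartheta$. A list with a non-winner has $n$ winners, and each winner with level below $\theta$ owns $\theta$. So the number of non-winning owners of $\theta$ is at most the number of winners with level at least $\theta$. Integrating over $\theta>\vartheta$, the rate of payment into $\Lambda$ at time $t$ is at most $\sum_{\text{winners }w}(q_w(t)-\vartheta)_+$. Levels never decrease and never exceed $1$. Hence
$$\Lambda\le\sum_ec_e(q_e-\vartheta)_+\le X_B+B\sum_e(q_e-\vartheta)_+\le X_B+\beta M(h).$$
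The last step uses $dq/d\ell\le1/(K\ln2)$. This proves (5). Iterating it gives
$$M(jB)\le\beta^jV+\frac{2X_B}{1-\beta}\le\beta^jV+3X_B .\tag{6}$$

Call an epoch *high* if $\ell_e>(j+1)B=K/6$. Each high epoch contributes more than $B$ to $M(jB)$. Any other epoch always has level at most $\log_2(7/6)<1/4$. A winner in such an epoch has share $1-q_w>3/4$ and is always restored.

An inexact report must therefore have a winner in a high epoch. The total weight of these reports is at most
$$\sum_{e\text{ high}}c_e\le B\cdot\#\{\text{high epochs}\}+X_B\le M(jB)+X_B .$$
With (6), this proves part 1.

If $X_B=0$, the ledger's total credit is at most $2kB$. When $2k\beta^j\le1$, (6) gives $M(jB)\le B$. Then no epoch is high, which proves part 2. ∎

## C Proofs for Optimality (§4.4)

### C.1 Lower Bounds (Theorem 3)

All requests below have $a=B$ and $b=1$, and each forms its own query. The true answer puts mass $B$ in the bin of the most recent relevant impression, and is zero if there is none. Impressions are private. Conversions are public and identical in all databases.

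For a fixed request sequence, the querier sees the concatenated reports plus Laplace noise. At the point $\rho(D)$, the ratio of the two continuous densities is $\exp\|\rho(D)-\rho(D')\|_1$. So privacy implies
$$\sum_t\|\rho_t(D)-\rho_t(D')\|_1\le\epsilon\quad\text{for all neighbors }D,D'.\tag{7}$$

**Construction for parts 1 and 2.** For an integer $L\ge2$ to be chosen, set
$$J=\lfloor\log_L(k/3)\rfloor-1,\qquad N=L^{J+1}\le k/3,$$
and suppose $J\ge2$. Number $2N$ epochs by age, $0,\dots,2N-1$, with $0$ the newest. Reserve $N$ still newer epochs, initially empty.

The requests are $t=1,\dots,2N-1$. For each $0\le j<J$, epoch $i$ holds an impression in bin $j\bmod2$ that is relevant only to request $i+L^j$, if that request exists. For $0\le p\le N$, obtain $D_p$ by deleting the impressions of epochs $0,\dots,p-1$. Consecutive databases are neighbors.

In $D_p$, requests $t\le p$ have no relevant impression. For $0\le j<J$, define the *zone*
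$$Z_{p,j}=\{t:L^j\le t-p<L^{j+1}\}.$$
A request $t\in Z_{p,j}$ is won by epoch $t-L^j$, in bin $j\bmod2$. In particular, the winners within a zone lie in distinct epochs.

**Claim.** *If the average error over $Z_{p,j}$ on $D_p$ is at most $\gamma B$ for all $p,j$, then*
$$\epsilon\ge2B(J-1)(1-1/L-\gamma).\tag{8}$$

To prove this, fix $t$ with $L^J<t\le N$. For each $j$, the values of $p$ with $t\in Z_{p,j}$ form an interval of $L^j(L-1)$ integers inside $[0,N-1]$. Let $\xi_{t,j}$ be the least error of $\rho_t(D_p)$ on this interval. A minimum is at most an average, and each zone also has $L^j(L-1)$ elements. Exchanging the sums over $t$ and $p$ gives
$$\sum_t\xi_{t,j}\le N\gamma B .$$

For fixed $t$, the intervals for successive $j$ are disjoint and occur in order. Their true answers alternate between two vectors at distance $2B$. Thus
$$\sum_{p=0}^{N-1}\|\rho_t(D_p)-\rho_t(D_{p+1})\|_1\ge\sum_{j=0}^{J-2}\big(2B-\xi_{t,j}-\xi_{t,j+1}\big).$$
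Sum over the $N(1-1/L)$ values of $t$. By (7), the left side totals at most $N\epsilon$. This proves (8).

**Part 1.** Run on $D_p$ and stop at the end of $Z_{p,j}$. Then $V\le L^{j+1}B$. The zone gives each epoch credit at most $B$, and earlier requests give total credit below $L^jB$. So $X_B\le L^jB$, and the claim applies with
$$\gamma=\frac{\eta L+\kappa}{L-1}.$$
Choose $L$, depending only on $\eta$ and $\kappa$, so that $1/L+\gamma\le(1+\eta)/2$. Then
$$\epsilon/B\ge(1-\eta)(J-1)=\Omega_{\eta,\kappa}(\log k).$$

**Part 2.** Again stop at the end of $Z_{p,j}$. For each of the requests $p+1,\dots,p+L^j-1$, place an impression relevant only to it in its own reserved epoch. The modified database has $X_B=0$, so its reports are exact. Its true answers on the zone are those of $D_p$.

We changed fewer than $L^j$ records. By (7), the total error on the zone in $D_p$ is at most $L^j\epsilon$. The claim therefore applies with $\gamma=\epsilon/(B(L-1))$. Taking $L=4\lceil\epsilon/B\rceil+4$ gives
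$$\epsilon/B\ge J-1=\lfloor\log_L(k/3)\rfloor-2 .$$
This inequality holds trivially when $J<2$. It implies $\log k=O(L\log L)$, and hence $\epsilon/B=\Omega(\log k/\log\log k)$.

**Part 3.** Use $k$ requests, $k$ bins and a uniformly random permutation $\pi$ of the requests. The $i$-th newest epoch holds one impression in bin $i$ for each request in the unordered set $\{\pi(1),\dots,\pi(i)\}$. It wins only $\pi(i)$, so $V=kB$ and $X_B=0$.

Its admission decisions are unchanged if all other impressions are deleted. Applying (7) to that database and the one with no impressions shows that it is admitted to at most $\epsilon/B$ of its $i$ relevant requests.

Given its record, $\pi(i)$ is uniform among those requests. So the epoch is admitted to $\pi(i)$ with probability at most
$$\min\{1,\epsilon/(Bi)\}\le\sqrt{\epsilon/(Bi)} .$$
If it is not admitted, that report has error at least $B$. Therefore
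$$\eta kB\ \ge\ \mathbb E[\mathrm{Err}]\ \ge\ B\big(k-2\sqrt{k\epsilon/B}\big),$$
which rearranges to $\epsilon/B\ge(1-\eta)^2k/4$. ∎

### C.2 One Bin (Proposition 4)

*Proof.* Give every epoch $u$ a balance $w_u=\epsilon$. For a request of weight $v$, draw from the listed epochs in order until $v$ is collected or all are empty. Report $b$ times the amount drawn.

The amount drawn is $\min(v,\sum_{u\text{ listed}}w_u)$. A listed epoch's new balance is
$$\Big(w_u-\big(v-\textstyle\sum_{u'\text{ ahead of }u}w_{u'}\big)_+\Big)_+ .$$
Both quantities are nondecreasing in all balances.

Deleting the private events of epoch $e$ is equivalent to starting with $w'_e=0$. By induction, $w'\le w$ throughout, and the second run never draws more for a request than the first. The differences in the amounts drawn thus have one sign. They sum to $\epsilon-\sum_u(w_u-w'_u)\le\epsilon$, evaluated at the final balances. This is (4) with right side $\epsilon$, and privacy follows as in §A.3.

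Finally, each epoch either ends with zero balance or has paid in full for every request it won. The total drawn is therefore at least $\sum_e\min(c_e,\epsilon)=V-X_\epsilon$. No report exceeds its true value, so $\mathrm{Err}\le X_\epsilon$. ∎
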